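\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\xs}{x^\star}
\newcommand{\ds}{d^\star}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ALG}{\Lambda_{\mathrm{ALG}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Averaged Annealed Markov Chains Achieve the Low-Degree Recovery Threshold for Tensor PCA with a General Prior}
\author{Claude}
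\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector, drawn from a prior $\pi$, from its $k$-th tensor power in Gaussian noise, for any $k\ge2$. The low-degree heuristic predicts the difficulty of this problem from the moments of the overlap between two samples of $\pi$. Algorithms that meet this prediction have so far been designed one prior at a time. We give a single algorithm that meets it, up to a constant factor in the signal-to-noise ratio, for every prior that can be sampled in an external field. The guarantee covers the whole range from polynomial to exponential running times, and includes models in which recovery is harder than detection. The algorithm is built from ergodic averages of Markov chains on the support of the prior. This turns a phenomenon that Das and Schramm proved for the sphere and the hypercube, in polynomial time, into a general one.
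\end{abstract}

\tableofcontents

\section{Introduction}

In tensor principal component analysis (tensor PCA) \cite{RM14}, an unknown vector $\xs$ is drawn from a known prior $\pi$ on the unit sphere of $\R^N$. For an integer $k\ge2$ and a known signal-to-noise ratio $\Lambda$, we observe
\[
 Y=\Lambda\,(\xs)^{\otimes k}+G,
\]
where $G$ has independent standard Gaussian entries.\footnote{Symmetrizing $G$ gives an equivalent model, since the discarded part of the noise can be resampled. In the normalization of \cite{DS1,DS2}, $\Lambda=\lambda\sqrt N$.} We seek a unit vector $u$ for which $\ip u\xs^2$ is bounded away from zero (\emph{weak recovery}) or tends to one (\emph{strong recovery}). Different priors give the spiked Wigner model, spherical and Ising tensor PCA, sparse PCA, and the planted submatrix and subtensor problems.

Each of these problems has its own algorithms. On the sphere and the hypercube, sum-of-squares, Kikuchi matrices and related methods succeed in time $N^{O(D)}$ when $\Lambda^2\gtrsim N^{k/2}D^{1-k/2}$ \cite{BGL17,RRS17,WEM19,KX25,Li25}. Sparse priors call for a partial enumeration of the support \cite{DKWB,CdO21}, and planted subtensors for slice sums or spectral methods \cite{LZ22}. The evidence for hardness is much more uniform. For every prior, the low-degree likelihood ratio depends only on the law of the overlap $\ip x{x'}$ of two independent samples \cite{KWB22}, and it is governed by the annealed Franz--Parisi potential \cite{BEH22}. For a broad class of Gaussian models, Tsirkas, Wang and Zadik \cite{TWZ26} showed that this potential also decides whether low-degree estimators beat a benchmark, which is usually of the order of the trivial error. To our knowledge, no general result turns the absence of these obstructions into an algorithm with macroscopic correlation.

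The natural generic candidates fall short. Approximate message passing and local Markov chains can be written down for many priors, but their guarantees from an uninformative start miss the threshold by a polynomial factor already on the sphere \cite{RM14,BGJ20}. A similar gap occurs for sparse priors \cite{CSZ24}, where it has been narrowed by specially designed local searches \cite{LSTZ25}. Das and Schramm \cite{DS1,DS2} recently closed the gap on the hypercube and the sphere. They average a high temperature trajectory and use the average as a warm start; see also \cite{BCR20,WDL26} for earlier uses of averaging. They ask whether this approach extends to other planted problems and state spaces, and whether it can trade running time for signal strength. We take up the general form of these questions:

\begin{center}
\emph{Does averaging reach the predicted recovery threshold\\ for every prior and every running time?}
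\end{center}

\subsection{Our Results}

We show that it does, for every prior that can be sampled in an external field. For $h\in\R^N$, let $\pi_h(dx)\propto e^{\ip hx}\pi(dx)$.

\begin{assumption}[Mixing in External Fields]\label{ass:mix}
For every $h$ we have a Markov chain that, from any initial state, comes within total variation distance $\varepsilon$ of $\pi_h$ at cost $\mathrm{poly}(N,\norm h,\log(1/\varepsilon))$.
\end{assumption}

The assumption concerns the prior alone and does not involve $Y$. It holds for Glauber dynamics on the hypercube, for the exchange walk on sparse vectors or on the bases of a matroid \cite{ALOV19}, and for the perfect matchings of a bipartite graph \cite{JSV04}. A direct sampler serves equally well, as on the sphere or for paths in a layered graph.

Call $\pi$ \emph{transitive} if it is the uniform measure on an orbit $\Omega$ of a closed subgroup of $O(N)$. Define the \emph{overlap profile} and the associated threshold by
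\begin{equation}\label{eq:threshold}
 m(d)\doteq\bigl(\E_{x,x'\sim\pi}\ip x{x'}^d\bigr)^{1/d},
 \qquad
 \ALG(D,\ds)^2\doteq\max_{D\le d<\ds}\frac{d}{m(d)^k}.
\end{equation}
Here $m(d)$ is defined for even $d\ge2$. In the threshold, $D$, $d$ and $\ds$ are powers of two. The parameter $D$ sets the running time and $\ds$ sets the accuracy.

\begin{theorem}[Informal]\label{thm:informal}
Let $\pi$ be transitive and satisfy Assumption~\ref{ass:mix}, and let $\ds\ge2\log N$. If $\Lambda\gtrsim\ALG(D,\ds)$, then Algorithm~\ref{alg:main} finds a unit vector $u$ with $\ip u\xs^2\gtrsim m(\ds)$ with high probability, in time $N^{O(D)}\mathrm{poly}(\Lambda)$ and with polynomial memory. The constants in these two inequalities depend only on $k$.
\end{theorem}

Choosing $\ds$ with $m(\ds)\gtrsim1$ gives weak recovery. One more step gives strong recovery whenever $\Lambda$ is also much larger than the Gaussian width of $\Omega$ (Corollary~\ref{cor:strong}).

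Without symmetry, a rare set of signals can dominate $m(d)$. The remedy is to let $m_\eta(d)$ be the smallest overlap profile of a probability measure $\nu\le\pi/\eta$. For a transitive prior, $m_\eta=m$.

\begin{theorem}[Informal]\label{thm:informal-general}
For an arbitrary prior satisfying Assumption~\ref{ass:mix}, the recovery guarantee of Theorem~\ref{thm:informal} holds with $m_\eta$ in place of $m$, in time $N^{O(D)}\mathrm{poly}(\Lambda/\eta)$. The failure probability increases by at most $e^{-D}+O(\eta\log\Lambda)$.
\end{theorem}

These guarantees match the low-degree prediction up to constants. Suppose that $\Lambda^2\le d/m(d)^k$ at a single scale $d$. Then any algorithm that reaches $\ip u\xs^2\ge4m(d)$ yields a test that outperforms every polynomial of degree $d/k$ by an exponential factor (Proposition~\ref{prop:lower}).

Table~\ref{tab:examples} evaluates the threshold in three classical cases, which were previously treated by three different methods. With $D=2$, the first row is the threshold of \cite{DS1,DS2}. In the last row the maximum in \eqref{eq:threshold} is attained at the intermediate scale $d\asymp s^2/N$, which is how the formula accounts for a gap between detection and recovery. For a general prior, we know of no earlier algorithm, local or global, that attains \eqref{eq:threshold}.

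\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Prior & Sufficient $\Lambda^2$ & Range & Compare\\
\midrule
Sphere, hypercube & $N^{k/2}D^{1-k/2}$ & $2\le D\le N$ & \cite{KX25,Li25}\\
$s$-sparse, signed or binary & $(s\log N)^kD^{1-k}$ & $\log N\le D\le s\log N$ & \cite{DKWB,CdO21}\\
$s$-sparse binary, $s\ge\sqrt N$ & $N^{k-1}s^{2-k}$ & $D=2$ & \cite{SW22,LZ22}\\
\bottomrule
\end{tabular}
\caption{Weak recovery in time $N^{O(D)}$, up to constants depending on $k$. In the second row, the specialized algorithms save a logarithmic factor in the exponent of the running time.}
\label{tab:examples}
\end{table}

We now state the algorithm. We write $Y[U]$ for the contraction of a tensor $U$ with the first modes of $Y$, and $\He_D$ for the monic Hermite polynomial of degree $D$. To \emph{split} an observation into $r$ parts is to turn it into $r$ observations with independent noise and signal-to-noise ratio $\Lambda/\sqrt r$ (Section~\ref{sec:gauss}).

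\begin{algorithm}[h]
\caption{$\textsc{Anneal}(y,\gamma)$: Ergodic Averaging along an Annealed Field}\label{alg:anneal}
\begin{enumerate}
\item Let $(h_t)_{0\le t\le\gamma}$ be a Brownian bridge in $\R^N$ from $0$ to $\sqrt\gamma\,y$.
\item Draw $16\gamma^2$ independent uniform times in $[0,\gamma]$. Visit them in increasing order. At time $t$, run the chain for $\pi_{h_t}$ until it mixes and record its state.
\item Return the average of the recorded states, normalized to unit length.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[h]
\caption{Recovery by Repeated Averaging}\label{alg:main}
\textbf{Input:} $Y$, $\Lambda$, integers $D,n,R$, and a reference measure $\nu$. If $\pi$ is transitive, $\nu=\pi$.
\begin{enumerate}
\item Split $Y$ into $Y^{\mathrm{tr}}$ and $Y^{\mathrm{val}}$.
\item Run $R$ trials with independent randomness. Each trial produces a unit vector $u$:
\begin{enumerate}
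\item Draw a fresh noise tensor $G'$ and split $(Y^{\mathrm{tr}}+G')/\sqrt2$ into $Y_1,Y_2,Y_3$.
\item Record $n$ states $X_1,\dots,X_n$ of a chain for $\nu$, letting it mix between records. Set
\[
 \widehat F=\frac1n\sum_{i=1}^n\He_D\bigl(\ip{Y_1}{X_i^{\otimes k}}\bigr)X_iX_i^\top,
 \qquad A=(\widehat F^2)^{1/2}/\norm{\widehat F}.
\]
\item If $k$ is odd, let $u$ be the normalization of $A\,Y_2[A^{\otimes(k-1)/2}]$. If $k$ is even, let $u$ be a unit eigenvector, with a random sign, for the largest real eigenvalue of $A\,Y_2[A^{\otimes(k-2)/2}]$.
\item Choose a uniformly random subset of the powers of two in $[2,\Lambda^2]$. For each of its elements $\gamma$, in increasing order, orthonormalize $u^{\otimes(k-1)}$ against the earlier queries of this loop to obtain a query $U$, and set $u\leftarrow\textsc{Anneal}(Y_3[U],\gamma)$.
\end{enumerate}
\item Output the trial vector that maximizes $\ip{Y^{\mathrm{val}}}{u^{\otimes k}}$.
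\end{enumerate}
\end{algorithm}

\begin{remark}
Our chains differ from those of \cite{DS1,DS2}. They do not move in the landscape of the Hamiltonian $H(x)=\ip Y{x^{\otimes k}}$. The data enter through the weights of the first average, one rounding step, and the external fields. We make no claim about Langevin or Glauber dynamics for $H$ itself with a general prior. We also do not seek sharp constants.
\end{remark}

\subsection*{Organization}
Section~\ref{sec:sketch} explains the main ideas and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:seed} analyzes the warm start and Section~\ref{sec:anneal} analyzes Algorithm~\ref{alg:anneal}. Section~\ref{sec:main} combines them to prove formal versions of Theorems~\ref{thm:informal} and~\ref{thm:informal-general}. Section~\ref{sec:lower} compares the threshold with the low-degree prediction.

\section{Proof Sketch}\label{sec:sketch}

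Take $\pi$ to be transitive. Roughly, $m(d)$ is the overlap with $\xs$ that a sample from $\pi$ attains with probability $e^{-d}$. At this overlap the expected log-likelihood gains $\Lambda^2m(d)^k$. The condition $\Lambda\gtrsim\ALG(D,\ds)$ thus says that the energy outweighs the entropy at every scale between $D$ and $\ds$. We shall construct, for one scale after another, a unit vector whose \emph{squared} correlation with $\xs$ is of order $m(d)$. The best of $e^d$ samples would only give $m(d)^2$, and this square root is the gain from averaging. For $d=2$ on the sphere, it is the improvement of the correlation from $N^{-1/2}$ to $N^{-1/4}$ in \cite{DS2}.

\subsection{A Warm Start from Nonlinear Response}

The warm start of \cite{DS1,DS2} is the linear response of a moment of the Gibbs measure to the inverse temperature. We use the response of order $D$,
\[
 F=\frac{d^D}{d\beta^D}\Big|_{\beta=0}\E_\pi\bigl[xx^\top e^{\beta H(x)-\beta^2/2}\bigr]=\E_\pi\bigl[xx^\top\He_D(H(x))\bigr].
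\]
Its trace is proportional to the degree-$D$ part of the likelihood ratio \cite{KWB22}; see \cite{TWZ26} for related low-degree estimation results. The second moments of $\ip\xs{F\xs}$ and $\norm F$ are averages over two replicas, and we compare their integrands pointwise. This gives $|\ip\xs{F\xs}|\gtrsim m(D)\norm F$ with probability $e^{-O(D)}$, whatever the shape of the prior.

For even $k$, we must then break the sign symmetry. A symmetric spectral method is sensitive to how the eigenvalues of $F$ are spread out. We instead use an eigenvector of a matrix with asymmetric noise, in the spirit of \cite{CCF21}, and control it through its characteristic polynomial, following \cite{BCG22}.

\subsection{Climbing from One Scale to the Next}

Given $u$ with $\ip u\xs^2\gtrsim m(d)$, the contraction $Y[u^{\otimes(k-1)}]$ is a noisy observation of $\xs$ with squared amplitude $\gamma\gtrsim\Lambda^2m(d)^{k-1}\gtrsim d/m(d)$. The key fact is that such an observation can \emph{always} be denoised to squared correlation of order $m(2d)$.

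To see this, we first show that the log-likelihood ratio of the observation against pure noise is at least of order $d$. The proof uses a polynomial of degree about $d$, which the algorithm never computes. We then ramp up the field along a Brownian path, as in stochastic localization \cite{Eld13}. The estimator--correlator formula \cite{Kai69} expresses the log-likelihood ratio through the posterior means along this path, and it forces their time average to correlate with $\xs$. That time average is an ergodic average. Hence only the first scale costs $N^{O(D)}$, and each later scale costs polynomial time.

Using fresh data at each scale would lose a logarithm. We avoid this by orthogonalizing the queries, which is the conditioning technique of \cite{Bol14}. The amplitudes grow geometrically, so the orthogonalization removes at most half of the signal.

\subsection{From Rare Success to Typical Success}

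A single trial succeeds with probability $e^{-O(D)}/\mathrm{poly}(\Lambda)$. This probability includes the noise $G$, which we cannot redraw. We can, however, redraw half of it. By reverse hypercontractivity \cite{Bor82,MOR06}, the trial then has a polynomially related chance of success on almost every instance. (For a related amplification of Gaussian tests, see \cite{NW26}.) Held-out data identify a good trial.

\section{Notation and Preliminaries}\label{sec:prelim}

The norm $\norm\cdot$ is the Euclidean norm on vectors and the Frobenius norm on matrices and tensors. We count arithmetic operations on real numbers. If a step of a trial is undefined, the trial returns an arbitrary unit vector.

We analyze the algorithms with exact, conditionally independent samples in place of the recorded states. Under Assumption~\ref{ass:mix}, an execution that records $T$ states can be coupled to this idealization with error probability $\delta/4$, at a cost per state that is polynomial in $N$, $\norm h$ and $\log(T/\delta)$.

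\subsection{Overlap Profiles}

For a probability measure $\nu$ on the unit sphere and an even $d\ge2$, let $T_d(\nu)\doteq\E_\nu[x^{\otimes d}]$. Then $\norm{T_d(\nu)}^2=\E_{x,x'\sim\nu}\ip x{x'}^d$. For $\eta\in(0,1]$, set
\[
 m_\eta(d)\doteq\min_{\nu\le\pi/\eta}\norm{T_d(\nu)}^{2/d},
\]
where the minimum over probability measures exists by weak compactness. By Jensen's inequality, $m_\eta(d)$ is nondecreasing in $d$.

Averaging $\nu$ over a compact group of orthogonal matrices cannot increase $\norm{T_d(\nu)}$, by convexity. This has two consequences. First, $m_\eta=m$ for transitive priors. Second, the uniform measure on the sphere has the smallest profile, so for every prior
\begin{equation}\label{eq:sphere}
 m_\eta(d)\ge\Bigl(\frac{(d-1)!!}{N(N+2)\cdots(N+d-2)}\Bigr)^{1/d}\ge\max\Bigl\{\frac1{\sqrt N},\sqrt{\frac{d}{e(N+d)}}\Bigr\}.
\end{equation}

\begin{definition}
A probability measure $\nu$ \emph{sees} a unit vector $x$ at order $d$ and level $\omega\in(0,1]$ if $\ip{T_d(\nu)}{x^{\otimes d}}\ge\omega^{d/2}\norm{T_d(\nu)}$.
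\end{definition}

A transitive prior sees every $x\in\Omega$ at order $d$ and level $m(d)$, because $\ip{T_d(\pi)}{x^{\otimes d}}=m(d)^d$. For other priors we use the following substitute, whose proof is the perceptron argument.

\begin{lemma}[Reference Measures]\label{lem:reference}
Let $\eta\le1/2$ and $0<\omega\le m_\eta(d)/4$. There is a finitely supported $\nu$ that sees, at order $d$ and level $\omega$, every $x$ outside a set of $\pi$-measure at most $2\eta$. Such a $\nu$ can be found from samples of $\pi$, with probability at least $1-\eta$, in time $\mathrm{poly}(N,\omega^{-d},1/\eta)$.
\end{lemma}

\begin{proof}
Let $\mu=\omega^{d/2}$, so that $\norm{T_d(\nu')}\ge4\mu$ for every probability measure $\nu'\le\pi/\eta$. Start from $S_0=0$. Given $S_t$, let $E_t=\{x:\ip{S_t}{x^{\otimes d}}\le\mu\norm{S_t}\}$ and estimate $\pi(E_t)$ to within $\eta/2$. If the estimate is at most $3\eta/2$, stop and return the uniform measure on $x_1,\dots,x_t$. This measure sees every $x\notin E_t$. Otherwise draw $x_{t+1}\sim\pi(\cdot\mid E_t)$ by rejection and set $S_{t+1}=S_t+x_{t+1}^{\otimes d}$.

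Let $n=\lceil1/(\mu^2\eta)\rceil$. With $\mathrm{poly}(n)$ samples, all estimates and rejection steps in the first $n$ rounds succeed, except with probability $\eta/2$. Since $\norm{S_{t+1}}^2\le\norm{S_t}^2+2\mu\norm{S_t}+1$, induction gives $\norm{S_t}\le\mu t+\sqrt t$. The martingale $M_t=S_t-\sum_{j<t}T_d(\pi(\cdot\mid E_j))$, frozen when the procedure stops, satisfies $\E\norm{M_n}^2\le n$.

Suppose that $n$ points are drawn and all estimates are accurate. Then the average of the measures $\pi(\cdot\mid E_j)$, $j<n$, is at most $\pi/\eta$. Hence $\norm{M_n}\ge4\mu n-\mu n-\sqrt n\ge2\mu n$. This has probability at most $1/(4\mu^2n)\le\eta/4$.
\end{proof}

\subsection{Gaussian Tools}\label{sec:gauss}

To split $Y$ into $r$ parts, append $r-1$ independent noise tensors and apply an orthogonal $r\times r$ matrix whose first column has all entries $1/\sqrt r$.

If $U$ has order $j$ and unit norm and is independent of $G$, then $G[U]$ has independent standard Gaussian entries. Suppose more generally that $U_0,U_1,\dots$ are orthonormal, and that each is chosen from the earlier responses $G[U_l]$ and independent randomness. Then each $G[U_i]$ is standard Gaussian conditionally on the past. Indeed, the past reveals nothing about the restriction of $G$ to the orthogonal complement of the earlier queries.

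For jointly standard Gaussian $g,g'$ with correlation $r$, the expansion $\He_D(a+g)=\sum_j\binom Dja^{D-j}\He_j(g)$ gives
\begin{equation}\label{eq:hermite}
 \E\,\He_D(a+g)=a^D,\qquad
 \E\bigl[\He_D(a+g)\He_D(a'+g')\bigr]=\sum_{j=0}^D\binom Dj^2j!\,(aa')^{D-j}r^j.
\end{equation}
We often use the bound $\binom Dj^2j!\le\binom DjD^j$. We also use hypercontractivity: a polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\E f^4\le9^D(\E f^2)^2$.

\begin{lemma}[Resampling Half of the Noise]\label{lem:reverse}
Let $Z,Z'$ be independent standard Gaussian vectors. Let $\phi$ take values in $[0,1]$, with $\E\phi(Z)\ge p>0$, and set $\psi(z)=\E\phi((z+Z')/\sqrt2)$. Then $\Prb[\psi(Z)\le p^4\delta^3]\le\delta$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Reverse hypercontractivity \cite{Bor82,MOR06} states that $\E[f(Z)g(\widetilde Z)]\ge(\E f^r)^{1/r}(\E g^r)^{1/r}$ for nonnegative $f,g$, whenever $Z,\widetilde Z$ are standard Gaussian with correlation $\varrho\in[0,1)$ and $0<r\le1-\varrho$. Take $\varrho=1/\sqrt2$, $r=1/4$ and $g=\phi$, and let $f$ be the indicator of $E=\{\psi\le p^4\delta^3\}$. Since $\phi^{1/4}\ge\phi$, we get $p^4\delta^3\,\Prb[E]\ge\Prb[E]^4p^4$.
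\end{proof}

\section{A Warm Start from Weighted Ergodic Second Moments}\label{sec:seed}

This section proves the following guarantee for Steps 2(b) and 2(c) of Algorithm~\ref{alg:main}. The unit vector $\xs$ is fixed, and $\Lambda_0$ denotes the signal-to-noise ratio of $Y_1$ and $Y_2$.

\begin{theorem}[Warm Start]\label{thm:seed}
Let $D\ge2$ be even and $\ell=kD+2$. Suppose that $\nu$ sees $\xs$ at order $\ell$ and level $\omega$, and that
\[
 \Lambda_0^2\omega^k\ge3200\cdot18^kD,\qquad n\ge128\cdot18^D\,\omega^{-\ell}\norm{T_\ell(\nu)}^{-2}.
\]
Then the vector $u$ of Step 2(c) satisfies $\ip u\xs\ge\sqrt{\omega/288}$ with probability at least $9^{-D}/32$.
\end{theorem}

\subsection{Analysis of the Weighted Second Moment}

\begin{lemma}\label{lem:matrix}
Under the assumptions of Theorem~\ref{thm:seed}, $\ip\xs{A\xs}\ge\omega/18$ with probability at least $9^{-D}/8$.
\end{lemma}

\begin{proof}
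Let $H(x)=\ip{Y_1}{x^{\otimes k}}$ and $F=\E_\nu[xx^\top\He_D(H(x))]$. Put $Z=\ip\xs{F\xs}^2$ and $S=\E Z$. For independent $x,x'\sim\nu$, write
\[
 \sigma=\ip x\xs\ip{x'}\xs,\qquad q=\ip x{x'},\qquad M=\E q^\ell=\norm{T_\ell(\nu)}^2.
\]
With $c_j=\binom Dj^2j!\,\Lambda_0^{2(D-j)}$, equation \eqref{eq:hermite} gives
\begin{equation}\label{eq:two}
 S=\sum_{j=0}^Dc_j\,\E\bigl[\sigma^{k(D-j)+2}q^{kj}\bigr],\qquad
 \E\norm F^2=\sum_{j=0}^Dc_j\,\E\bigl[\sigma^{k(D-j)}q^{kj+2}\bigr].
\end{equation}
Every term is nonnegative, because $\E[\sigma^aq^b]=\norm{\E_\nu[\ip x\xs^ax^{\otimes b}]}^2$. Keeping only $j=0$ and using that $\nu$ sees $\xs$, we obtain
\begin{equation}\label{eq:Slower}
 S\ge\Lambda_0^{2D}\omega^\ell M.
\end{equation}

We first compare the two sums in \eqref{eq:two}. Let $w_j=c_j|\sigma|^{k(D-j)}|q|^{kj}$. For $0<j<D$,
\[
 \frac{c_j^2}{c_{j-1}c_{j+1}}=\frac{j+1}j\Bigl(\frac{D-j+1}{D-j}\Bigr)^2\le8,
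\]
so $w_j\le\sqrt{8w_{j-1}w_{j+1}}\le\sqrt2(w_{j-1}+w_{j+1})$. Apply this to the odd indices $j$. Since $D$ is even, the absolute values have no effect at the even indices. Therefore
\begin{equation}\label{eq:abs}
 \sum_j\E[w_j\sigma^2]\le(1+2\sqrt2)\sum_{j\text{ even}}\E[w_j\sigma^2]\le4S.
\end{equation}
If $\omega|q|\le2|\sigma|$, then $w_jq^2\le4w_j\sigma^2/\omega^2$. Otherwise $w_jq^2\le c_j(\omega/2)^{k(D-j)}q^\ell$. Adding the two bounds and using \eqref{eq:abs},
\begin{equation}\label{eq:ratio}
 \E\norm F^2\le\frac{16S}{\omega^2}+M\bigl(D+2^{-k}\Lambda_0^2\omega^k\bigr)^D
 \le\frac{16S}{\omega^2}+M\Lambda_0^{2D}\omega^{kD}\le\frac{17S}{\omega^2}.
\end{equation}
The middle step uses $\Lambda_0^2\omega^k\ge2D$, and the last step uses \eqref{eq:Slower}.

Next we turn \eqref{eq:ratio} into an event. Let $\mathcal E=\{Z\ge\omega^2\norm F^2/68+S/4\}$. By \eqref{eq:ratio}, $\E[Z\mathbf 1_{\mathcal E^c}]\le S/2$, so $\E[Z\mathbf 1_{\mathcal E}]\ge S/2$. Since $Z$ is the square of a polynomial of degree at most $D$, we have $\E Z^2\le9^DS^2$. The Cauchy--Schwarz inequality gives $\Prb[\mathcal E]\ge9^{-D}/4$.

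Finally, we bound the sampling error. By \eqref{eq:hermite} with $r=1$,
\[
 \E\norm{\widehat F-F}^2\le\frac1n\E\bigl[\He_D(H(x))^2\bigr]\le\frac1n\sum_jc_j\le\frac{(2\Lambda_0^2)^D}n.
\]
By \eqref{eq:Slower}, Markov's inequality and the choice of $n$, we have $\norm{\widehat F-F}\le\sqrt S/4$ except with probability $9^{-D}/8$. On $\mathcal E$ we have $\sqrt S/4\le\sqrt Z/2$. So, when both events hold,
\[
 |\ip\xs{\widehat F\xs}|\ge\frac{\sqrt Z}2,\qquad
 \norm{\widehat F}\le\frac{\sqrt{68Z}}\omega+\frac{\sqrt Z}2\le\frac{9\sqrt Z}\omega.
\]
The claim follows from $(\widehat F^2)^{1/2}\succeq\pm\widehat F$.
\end{proof}

\subsection{Rounding the Second Moment to a Vector}

\begin{lemma}\label{lem:round}
Fix $A\succeq0$ with $\norm A=1$, and let $\tau=\ip\xs{A\xs}$. If $\Lambda_0^2\tau^k\ge6400$, then the vector $u$ of Step 2(c) satisfies $\ip u\xs\ge\sqrt\tau/4$ with probability at least $1/4$.
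\end{lemma}

\begin{proof}
Write $v=A\xs$. Since $A^2\preceq A$, we have $\norm v^2\le\tau$.

Suppose that $k$ is odd. The contraction is $y=a\xs+g$, with $g$ standard Gaussian and $a\sqrt\tau=\Lambda_0\tau^{k/2}\ge80$. Since $\E\norm{Ag}^2=1$, with probability at least $1/4$ we have both $\ip vg\ge0$ and $\norm{Ag}\le2$. Then $\ip{Ay}\xs\ge a\tau$ and $\norm{Ay}\le a\sqrt\tau+2\le2a\sqrt\tau$, which suffices.

Now suppose that $k$ is even. The contraction is $W=a\,\xs(\xs)^\top+G$, where $a\tau\ge80$ and $G$ is a matrix with independent standard Gaussian entries. Fix $r=1/40$, and let all suprema below range over $z\in[0,r]$.

For a deterministic matrix $B$, the coefficient of $(-z)^j$ in $\det(I-zBG)$ is $\sum_{|I|=|J|=j}\det B_{I,J}\det G_{J,I}$. Distinct minors of $G$ are orthogonal, and those of size $j$ have second moment $j!$. The coefficient therefore has second moment $j!\sum_{I,J}(\det B_{I,J})^2$. This is at most $\norm B^{2j}$, since the sum is the $j$-th elementary symmetric function of the squared singular values of $B$. Summing over $j\ge1$, we obtain for $\norm B\le2$
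\begin{equation}\label{eq:det}
 \bigl(\E\sup|\det(I-zBG)-1|^2\bigr)^{1/2}\le2r\norm B.
\end{equation}
Let $\Delta(z)=\det(I-zAG)$ and $\mathcal E_0=\{\sup|\Delta-1|\le1/2\}$. Then $\Prb[\mathcal E_0^c]\le16r^2$, and on $\mathcal E_0$ the inverse $\mathcal R(z)=(I-zAG)^{-1}$ exists on $[0,r]$. For unit vectors $b,c$,
\[
 \det\bigl(I-z(A+bc^\top)G\bigr)=\Delta(z)\bigl(1-z\,c^\top G\mathcal R(z)b\bigr).
\]
Apply \eqref{eq:det} to $A$ and to $A+bc^\top$. By homogeneity, we obtain for all vectors $b,c$
\begin{equation}\label{eq:resolvent}
 \E\bigl[\mathbf 1_{\mathcal E_0}\sup|z\,c^\top G\mathcal R(z)b|^2\bigr]\le144r^2\norm b^2\norm c^2.
\end{equation}
Let $\xi(z)=\mathcal R(z)v-v=zAG\mathcal R(z)v$. We use \eqref{eq:resolvent} with $b=v$, first for $c=v$ and then for each column $c$ of $A$. This gives
\[
 \E\bigl[\mathbf 1_{\mathcal E_0}\sup\ip\xs{\xi(z)}^2\bigr]\le144r^2\tau^2,\qquad
 \E\bigl[\mathbf 1_{\mathcal E_0}\sup\norm{\xi(z)}^2\bigr]\le144r^2\tau.
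\]
Hence, with probability at least $1-(16+576+144)r^2\ge1/2$, the event $\mathcal E_0$ holds and
\begin{equation}\label{eq:good}
 \ip\xs{\mathcal R(z)v}\ge\tau/2,\qquad\norm{\mathcal R(z)v}\le2\sqrt\tau\qquad\text{for all }z\in[0,r].
\end{equation}

On this event, $\det(I-zAW)=\Delta(z)\bigl(1-za\ip\xs{\mathcal R(z)v}\bigr)$. Since $ra\tau/2\ge1$, this vanishes somewhere in $(0,r]$. The largest real eigenvalue of $AW$ is thus $1/z_*$ for some $z_*\in(0,r]$. Any associated eigenvector $u$ solves $(I-z_*AG)u=z_*a\ip\xs uv$, so it is a multiple of $\mathcal R(z_*)v$. By \eqref{eq:good}, $|\ip u\xs|\ge\sqrt\tau/4$. The random sign is correct with probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
The matrix $A$ is independent of $Y_2$. On the event of Lemma~\ref{lem:matrix}, we have $\Lambda_0^2\tau^k\ge3200D\ge6400$. Apply Lemma~\ref{lem:round} conditionally on $A$.
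\end{proof}

\section{Ergodic Averages along an Annealed Field}\label{sec:anneal}

In this section and the next, we fix $\eta\in(0,1/2]$ and write $m$ for $m_\eta$, also in the definition \eqref{eq:threshold} of $\ALG$. Set
\[
 K=4\cdot10^7,\qquad c_0=\frac1{8K},\qquad\Gamma(d)=\frac{Kd}{m(d)}.
\]
Since $m$ is nondecreasing, $\Gamma(2d)\le2\Gamma(d)$. Let $\gamma_d$ be the power of two in $[\Gamma(d),2\Gamma(d))$.

Let $(B_t)$ be a standard Brownian motion in $\R^N$, and define $L_t(h)=\E_\pi[e^{\ip hx-t/2}]$. Then $L_t$ is the density of $tx+B_t$, with $x\sim\pi$, relative to the law of $B_t$. We call a unit vector $x$ \emph{$d$-detectable} if
\[
 \Prb\bigl[\log L_{\gamma_d}(\gamma_dx+B_{\gamma_d})\ge4d\bigr]\ge3/4.
\]

\begin{theorem}[Denoising by Annealed Averaging]\label{thm:anneal}
Let $d\ge2$ be even.
\begin{enumerate}
\item The vectors that are not $d$-detectable have $\pi$-measure at most $2\eta+e^{-d}$. If $\pi$ is transitive, every $x\in\Omega$ is $d$-detectable.
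\item Let $\xs$ be $d$-detectable and let $y=a\xs+g$, where $g$ is standard Gaussian and $\sqrt{\gamma_d}\le a\le\sqrt{2\gamma_d}$. Then $u=\textsc{Anneal}(y,\gamma_d)$ satisfies $\ip u\xs\ge\sqrt{c_0m(d)}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

We write $\gamma=\gamma_d$ in both parts of the proof.

\subsection{Overlap Moments Force a Large Likelihood Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}, part 1]
Let $\omega=m(d)/4$ and take $\nu$ from Lemma~\ref{lem:reference}. If $\pi$ is transitive, take $\nu=\pi$. Put $b=\sqrt{\gamma/2}$, so that $b^2\omega\ge10^7d/2$. With $M=\norm{T_d(\nu)}^2$, define
\[
 f(y)=\E_{z\sim\nu}\He_d(\ip zy),\qquad
 \mathcal A=\bigl\{y:f(y)\ge\tfrac12b^d\omega^{d/2}M^{1/2}\bigr\}.
\]
By \eqref{eq:hermite}, $\E f(g)^2=d!\,M$. Hence
\begin{equation}\label{eq:null}
 \Prb[g\in\mathcal A]\le4\,d!\,(b^2\omega)^{-d}\le(4\cdot10^{-7})^d.
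\end{equation}

Fix a vector $x$ seen by $\nu$, and let $P=\E_{z\sim\nu}\ip zx^d\ge\omega^{d/2}M^{1/2}$. Then $\E f(bx+g)=b^dP$. For independent $z,z'\sim\nu$, H\"older's inequality gives
\[
 \E\bigl[|\ip zx\ip{z'}x|^{d-j}|\ip z{z'}|^j\bigr]\le P^{2(d-j)/d}M^{j/d}\le P^2\omega^{-j}.
\]
By \eqref{eq:hermite}, it follows that $\E f(bx+g)^2\le b^{2d}P^2(1+d/(b^2\omega))^d\le2^db^{2d}P^2$. The Paley--Zygmund inequality yields $\Prb[bx+g\in\mathcal A]\ge2^{-d-2}\ge4^{-d}$.

We now raise this probability to a constant. Let
\[
 \mathcal A'=\bigl\{y:\Prb_{g'}[(y+g')/\sqrt2\in\mathcal A]>256^{-d}/512\bigr\}.
\]
Lemma~\ref{lem:reverse} with $\delta=1/8$ gives $\Prb[\sqrt\gamma x+g\in\mathcal A']\ge7/8$ for every $x$ seen by $\nu$. On the other hand, Markov's inequality and \eqref{eq:null} give
\[
 \Prb[g\in\mathcal A']\le512\,(1024\cdot10^{-7})^d\le e^{-5d}/8.
\]
Let $\mathcal B=\{y\in\mathcal A':L_\gamma(\sqrt\gamma y)<e^{4d}\}$. Since $L_\gamma$ is a likelihood ratio,
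\[
 \E_{x\sim\pi}\Prb[\sqrt\gamma x+g\in\mathcal B]=\E\bigl[L_\gamma(\sqrt\gamma g)\mathbf 1_{g\in\mathcal B}\bigr]\le e^{-d}/8.
\]
So $\Prb[\sqrt\gamma x+g\in\mathcal B]\le1/8$ for all $x$ outside a set of $\pi$-measure $e^{-d}$. Every such $x$ that is seen by $\nu$ is $d$-detectable, which proves the bound $2\eta+e^{-d}$.

If $\pi$ is transitive, the exceptional set has measure at most $e^{-d}<1$. It is invariant under the group, because $L_\gamma$ is. It therefore contains no point of $\Omega$.
\end{proof}

\subsection{From the Likelihood Ratio to the Ergodic Average}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}, part 2]
Let $\theta=a/\sqrt\gamma\in[1,\sqrt2]$. The bridge in Algorithm~\ref{alg:anneal} ends at $\theta\gamma\xs+\sqrt\gamma g$. It therefore has the form $h_t=\theta t\xs+B_t$ for a standard Brownian motion $B$.

The function $\vartheta\mapsto\log L_\gamma(\vartheta\gamma\xs+B_\gamma)$ is convex. At $\vartheta=0$ it is at most $\log8$ with probability at least $7/8$, by Markov's inequality. At $\vartheta=1$ it is at least $4d>\log8$ with probability at least $3/4$. When both hold, it is nondecreasing on $[1,\infty)$. Thus
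\begin{equation}\label{eq:largeL}
 \Prb[\log L_\gamma(h_\gamma)\ge4d]\ge5/8.
\end{equation}

Let $\mu_t$ be the mean of $\pi_{h_t}$, and define the concave function $\Phi(v)=\theta\ip v\xs-\norm v^2/4$. It\^o's formula gives $dL_t(h_t)=L_t(h_t)\ip{\mu_t}{dh_t}$, and so
\[
 \log L_\gamma(h_\gamma)=\int_0^\gamma\Phi(\mu_t)\,dt+\Xi,\qquad
 \Xi\doteq\int_0^\gamma\ip{\mu_t}{dB_t}-\frac14\int_0^\gamma\norm{\mu_t}^2dt.
\]
The variable $e^{\Xi/2}$ is the stochastic exponential of the bounded integrand $\mu_t/2$, so it has mean one. Hence $\Xi\le2\log8\le3d$ with probability at least $7/8$. Combining this with \eqref{eq:largeL} and Jensen's inequality, we find that with probability at least $1/2$,
\[
 \Phi(\bar u)\ge\frac d\gamma,\qquad\text{where }\bar u\doteq\frac1\gamma\int_0^\gamma\mu_t\,dt.
\]

Let $\widehat u$ be the average of the recorded states. Given the path $h$, it is an average of $16\gamma^2$ independent unit vectors with mean $\bar u$. Thus $\norm{\widehat u-\bar u}\le1/(2\gamma)$ with probability at least $3/4$. Since $\Phi$ is $2$-Lipschitz on the unit ball and $d\ge2$, we have $\Phi(\widehat u)\ge d/(2\gamma)$ with probability at least $1/4$. On that event $\widehat u\ne0$, and
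\[
 \theta\ip{\widehat u}\xs\ge\frac{\norm{\widehat u}^2}4+\frac d{2\gamma}\ge\norm{\widehat u}\sqrt{\frac d{2\gamma}}.
\]
Therefore $\ip u\xs\ge\sqrt{d/(4\gamma)}\ge\sqrt{c_0m(d)}$, where the last step uses $\gamma<2\Gamma(d)$.
\end{proof}

\section{Recovery at the Low-Degree Threshold}\label{sec:main}

The next theorem is the formal version of Theorems~\ref{thm:informal} and~\ref{thm:informal-general}.

\begin{theorem}[Recovery for a General Prior]\label{thm:main}
There is a universal constant $C$ with the following property. Let $k\ge2$, let $\pi$ satisfy Assumption~\ref{ass:mix}, and let $\delta\in(0,1/2)$. Let $2\le D<\ds$ be powers of two with $\ds\ge\log(N/\delta)$, and suppose that
\[
 \Lambda^2\ge C^k\,\ALG(D,\ds)^2.
\]
Run Algorithm~\ref{alg:main} with $n=128\cdot18^D(4N)^{kD+2}$ and $R=\lceil(128\cdot9^D\Lambda^6/\delta)^4\rceil$. Say that it succeeds if its output satisfies $\ip u\xs^2\ge c_0m(\ds)/2$.
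\begin{enumerate}
\item If $\pi$ is transitive and $\nu=\pi$, then for every $\xs\in\Omega$ it succeeds with probability at least $1-\delta$. Its expected running time is $N^{O(kD)}\mathrm{poly}(\Lambda/\delta)$.
\item For an arbitrary prior, compute $\nu$ by Lemma~\ref{lem:reference} at order $kD+2$ and level $m(D)/4$. Then for $\xs\sim\pi$ it succeeds with probability at least $1-\delta-e^{-D}-5\eta\log_2\Lambda$. Its expected running time is $N^{O(kD)}\mathrm{poly}(\Lambda/(\delta\eta))$.
\end{enumerate}
\end{theorem}

The tensors $Y_1,Y_2,Y_3$ have signal-to-noise ratio $\Lambda_0=\Lambda/\sqrt{12}$. We take $C\ge80K$, so that
\begin{equation}\label{eq:snr}
 \Lambda_0^2\,m(d)^k\ge8(8K)^k\,d\qquad\text{for every power of two }d\in[D,\ds).
\end{equation}
Call $\xs$ \emph{good} if $\nu$ sees it at order $kD+2$ and level $m(D)/4$, and it is $d$-detectable for every power of two $d\in[2D,\Lambda^2]$.

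\subsection{Climbing through the Scales}

\begin{lemma}\label{lem:climb}
Let $\xs$ be good, and suppose that Step 2(d) starts from a vector $u_0$ that is independent of $Y_3$ and satisfies $\ip{u_0}\xs\ge\sqrt{c_0m(D)}$. Then it ends with $\ip u\xs\ge\sqrt{c_0m(\ds)}$ with probability at least $\Lambda^{-6}$.
\end{lemma}

\begin{proof}
We first analyze a \emph{guided} run, which chooses each $\gamma$ using knowledge of $\xs$. Set $d_0=D$. In round $i\ge0$, the query $U_i$ is obtained by orthonormalizing $u_i^{\otimes(k-1)}$ against $U_0,\dots,U_{i-1}$. The response is
\[
 Y_3[U_i]=a_i\xs+g_i,\qquad a_i=\Lambda_0\ip{U_i}{(\xs)^{\otimes(k-1)}},
\]
where $g_i$ is standard Gaussian conditionally on the past.

The guided run picks the power of two $\gamma$ with $\gamma\le a_i^2<2\gamma$, and sets $u_{i+1}=\textsc{Anneal}(Y_3[U_i],\gamma)$. Let $d_{i+1}$ be the largest power of two with $\Gamma(d_{i+1})\le\gamma$; we check below that one exists. By maximality, $\gamma<\Gamma(2d_{i+1})\le2\Gamma(d_{i+1})$. Hence
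\begin{equation}\label{eq:choice}
 \gamma=\gamma_{d_{i+1}}\qquad\text{and}\qquad a_i^2<4\Gamma(d_{i+1}).
\end{equation}
The round is successful if $\ip{u_{i+1}}\xs\ge\sqrt{c_0m(d_{i+1})}$. The run stops after an unsuccessful round, or as soon as $d_{i+1}\ge\ds$.

We claim that every round $i$ that is executed satisfies
\begin{equation}\label{eq:invariant}
 a_i\ge4\sqrt{\Gamma(d_i)},\qquad\text{and}\qquad a_i\ge2a_{i-1}\ \text{ if }i\ge1.
\end{equation}
Let $b_i=\Lambda_0\ip{u_i}\xs^{k-1}>0$. Since $d_i<\ds$ and the earlier rounds were successful, \eqref{eq:snr} gives
\[
 b_i^2\ge\Lambda_0^2\,(c_0m(d_i))^{k-1}\ge64\,\Gamma(d_i).
\]
For $i=0$ we have $a_0=b_0$, and the claim follows. For $i\ge1$, equation \eqref{eq:choice} for the previous round gives $b_i\ge4a_{i-1}$. By induction, $\sum_{l<i}a_l^2\le\frac43a_{i-1}^2\le b_i^2/12$. Expand $u_i^{\otimes(k-1)}=\sum_{l\le i}\alpha_lU_l$, where $\sum_l\alpha_l^2=1$ and $\alpha_i\ge0$. Then
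\[
 b_i=\sum_{l\le i}\alpha_la_l\le\alpha_ia_i+b_i/2.
\]
So $\alpha_i>0$, the query $U_i$ is well defined, and $a_i\ge b_i/2$. This proves \eqref{eq:invariant}.

It follows that $\gamma>a_i^2/2\ge8\Gamma(d_i)\ge\Gamma(2d_i)$. Thus $d_{i+1}$ exists, and $2d_i\le d_{i+1}\le\gamma\le\Lambda^2$. Moreover, the successive values of $\gamma$ are strictly increasing, so there are at most $\log_2\Lambda^2$ rounds. By \eqref{eq:choice} and Theorem~\ref{thm:anneal}, each round is successful with conditional probability at least $1/4$. The guided run therefore reaches the target with probability at least $\Lambda^{-4}$.

Finally, let the actual run share all its randomness with the guided run, apart from its random subset. This subset is independent of the guided run, and it equals the set of guided values of $\gamma$ with probability at least $\Lambda^{-2}$. In that case the two runs coincide.
\end{proof}

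\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
In the transitive case every $\xs\in\Omega$ is good. In general, Lemma~\ref{lem:reference} and Theorem~\ref{thm:anneal} show that $\xs\sim\pi$ fails to be good with probability at most
\[
 3\eta+\sum_d(2\eta+e^{-d})\le5\eta\log_2\Lambda+e^{-D},
\]
where $d$ ranges over the powers of two in $[2D,\Lambda^2]$. From now on we fix $\nu$ and a good $\xs$.

Apply Theorem~\ref{thm:seed} with $\omega=m(D)/4$. Its first hypothesis follows from \eqref{eq:snr}. Its second holds because $\omega\ge1/(4\sqrt N)$ and $\norm{T_\ell(\nu)}^2\ge N^{-\ell/2}$, by \eqref{eq:sphere}. Since $\omega/288\ge c_0m(D)$, Lemma~\ref{lem:climb} applies to its output. Hence a single trial produces a vector with $\ip u\xs\ge\sqrt{c_0m(\ds)}$ with probability at least
\[
 p\doteq9^{-D}\Lambda^{-6}/32.
\]

This probability is averaged over the noise in $Y^{\mathrm{tr}}$. Let $\phi$ be the success probability of a trial as a function of the noise in $(Y^{\mathrm{tr}}+G')/\sqrt2$. By Lemma~\ref{lem:reverse}, except with probability $\delta/4$ over $Y^{\mathrm{tr}}$, each trial has conditional success probability at least $p^4(\delta/4)^3$. The trials are conditionally independent and $R\ge p^{-4}(4/\delta)^4$. So all of them fail with conditional probability at most $e^{-4/\delta}\le\delta/4$.

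The trial vectors are independent of $Y^{\mathrm{val}}$. The score of a trial vector $u$ is therefore $\Lambda\ip u\xs^k/\sqrt2$ plus a standard Gaussian. Except with probability $\delta/4$, all $R$ of these Gaussians are at most $t=\sqrt{2\log(8R/\delta)}$ in absolute value.

Let $X=\Lambda^2m(\ds)^k$. The hypothesis at $d=\ds/2$ gives $X\ge C^k\ds/2$. Since $\log\Lambda^2\le\log X+\frac k2\log N$ and $\ds\ge\max\{D,\log(N/\delta)\}$, we have $t^2\le C'(k\ds+\log X)$ for a universal $C'$. For a sufficiently large universal $C$, it follows that $32t^2\le c_0^kX$. Comparing the output $u$ with a successful trial, we get
\[
 \ip u\xs^k\ge(c_0m(\ds))^{k/2}-\frac{2\sqrt2\,t}\Lambda\ge\frac12(c_0m(\ds))^{k/2}.
\]
As $k\ge2$, this gives $\ip u\xs^2\ge c_0m(\ds)/2$. Replacing the exact samples by states of the chains adds $\delta/4$ to the failure probability.

For the running time, $R=e^{O(D)}\mathrm{poly}(\Lambda/\delta)$, and each trial records at most $n+O(\Lambda^4)$ states. In every trial, successful or not, each response $Y_3[U]$ is a vector of norm at most $\Lambda$ plus a standard Gaussian vector. All fixed moments of the fields $\norm{h_t}$ are thus polynomial in $N$ and $\Lambda$, and the bounds follow from Assumption~\ref{ass:mix}.
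\end{proof}

\begin{remark}
For transitive priors, all averages and the maximum over trials can be accumulated online, so the algorithm stores only polynomially many real numbers. In this case Theorem~\ref{thm:seed} also allows the smaller choice $n=\lceil128\cdot18^D(2/m(D))^{2kD+4}\rceil$.
\end{remark}

\subsection{Strong Recovery and Examples}

\begin{corollary}[Strong Recovery]\label{cor:strong}
Let $\pi$ be transitive and let $w=\E\sup_{x\in\Omega}|\ip gx|$. Suppose that the hypotheses of Theorem~\ref{thm:main} hold with $\Lambda/\sqrt2$ in place of $\Lambda$, and that $m(\ds)\ge\rho$. Then, within the same time bound and with probability at least $1-4\delta$, one can find $z\in\Omega$ with
\[
 1-|\ip z\xs|\le C_{k,\rho}\,\frac{w+\sqrt{\log(1/\delta)}}\Lambda.
\]
\end{corollary}

\begin{proof}
Split $Y$ in two and obtain $u$ from the first part. Contract the second part with $u^{\otimes(k-1)}$ to get $y=a\xs+g$, where $|a|\ge c_{k,\rho}\Lambda$. Let $\varepsilon=1/(1+\norm y)$ and $\beta=N\log(3/\varepsilon)+\log(1/\delta)$. Sample $z_\pm$ from $\pi_{\pm\beta y}$, with total error probability $\delta$, and let $z$ be the one with the larger value of $|\ip zy|$.

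The orbit is covered by $(3/\varepsilon)^N$ balls of radius $\varepsilon$ centered in $\Omega$. By transitivity, the ball of radius $\varepsilon$ around $\xs$ has measure at least $(\varepsilon/3)^N$. Suppose that $a>0$, the other case being symmetric. Then $\ip{z_+}y\ge\ip\xs y-2$ except with probability $(3/\varepsilon)^Ne^{-\beta}=\delta$. With $V=\sup_{x\in\Omega}|\ip gx|$, this gives $a|\ip z\xs|+V\ge a-V-2$. Finally, $V\le w+\sqrt{2\log(1/\delta)}$ except with probability $\delta$, by Gaussian concentration.
\end{proof}

We now justify Table~\ref{tab:examples}. The first row follows from \eqref{eq:sphere} with $\ds\asymp N$.

For the second row, let $1\le t\le s$. Two independent $s$-sparse vectors have overlap at least $t/s$ with probability at least $(2N)^{-t}/2$. Indeed, it suffices that they agree on $t$ prescribed support coordinates of the first, and that the remaining coordinates contribute a nonnegative amount. Taking $t=\min\{s,\lfloor d/\log N\rfloor\}$ gives $m(d)\gtrsim\min\{1,d/(s\log N)\}$ for $d\ge\log N$. Now take $\ds\asymp s\log N$.

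For the third row, the binary prior has $m(d)\ge\E\ip x{x'}=s/N$. Use this bound for $d\le s^2/N$, and use \eqref{eq:sphere} for larger $d$.

\section{Optimality under the Low-Degree Heuristic}\label{sec:lower}

Given a planted law $\Prb$ and a null law $\Q$, the \emph{advantage} of a statistic $f$ is $\E_\Prb[f]/\sqrt{\E_\Q[f^2]}$. In its quantitative form, the low-degree heuristic asserts that statistics computable in time $\exp(d/\mathrm{polylog}\,N)$ do not have a substantially larger advantage than the best polynomial of degree $d$ \cite{KWB22,MW25,Li26}. It is a conjecture, and it can fail for distributions with special algebraic structure \cite{BHJK25}. The following proposition shows that improving on Theorem~\ref{thm:main} would violate it. The proof is the cross-validation reduction of \cite{DHSS25,Li26}, which we include to show that the two thresholds agree.

\begin{proposition}\label{prop:lower}
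Let $d\ge2$ be even, let $\eta\in(0,1]$, and suppose that $\Lambda^2\le d/m_\eta(d)^k$. Suppose that an algorithm finds a unit vector with $\ip u\xs^2\ge4m_\eta(d)$ with probability at least $1-\eta/2$. Let $\nu$ attain $m_\eta(d)$. Let $\Prb$ be the tensor PCA model with prior $\nu$ and squared signal-to-noise ratio $2d/m_\eta(d)^k$, and let $\Q$ be pure noise. Then:
\begin{enumerate}
\item every polynomial of degree at most $d/k$ has advantage at most $e^d$;
\item a test that calls the algorithm once has advantage at least $e^{3d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $m=m_\eta(d)$. By the formula for the low-degree likelihood ratio of a Gaussian additive model \cite{KWB22}, the largest squared advantage at degree $d/k$ equals
\[
 \sum_{j\le d/k}\frac{(2d/m^k)^j}{j!}\,\E_{x,x'\sim\nu}\ip x{x'}^{kj}\le\sum_{j\ge0}\frac{(2d)^j}{j!}=e^{2d}.
\]

For the test, split the input into two parts, each with squared signal-to-noise ratio $d/m^k$. Add noise to the first to bring it down to $\Lambda^2$, and run the algorithm to obtain a unit vector $u$. Accept if the second part $Y'$ satisfies $|\ip{Y'}{u^{\otimes k}}|\ge4\sqrt d$.

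Under $\Q$, the test accepts with probability at most $2e^{-8d}$. Under $\Prb$, the algorithm succeeds with probability at least $1/2$, because $\nu\le\pi/\eta$. In that case $\ip{Y'}{u^{\otimes k}}$ is Gaussian with a mean of absolute value at least $2^k\sqrt d\ge4\sqrt d$. The test thus accepts with probability at least $1/4$, and its advantage is at least $e^{4d}/(4\sqrt2)\ge e^{3d}$.
\end{proof}

For a transitive prior we may take $\eta=1$. If $\Lambda\le\ALG(D,\ds)$, the proposition applies at some scale $d\in[D,\ds)$. Under the heuristic, this rules out squared correlation $4m(\ds)$ in time $\exp(D/\mathrm{polylog}\,N)$. If instead $\Lambda\ge C^{k/2}\ALG(D,\ds)$, then Theorem~\ref{thm:main} unconditionally achieves squared correlation $c_0m(\ds)/2$ in time $N^{O(kD)}\mathrm{poly}(\Lambda)$.

\end{document}
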